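# Margin Distribution Clustering in Polynomial Time for Every Subgaussian Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal margin distribution clustering (ODMC) seeks a labeling and a hyperplane whose margins have a large mean and a small variance. On arbitrary data this objective is NP-hard to approximate. We show that light tails remove the difficulty. For a fixed subgaussian constant and fixed trade-off parameters, ODMC can be solved within a factor $1+\varepsilon$ in polynomial time on a polynomially large sample from any subgaussian distribution in $\mathbb R^d$. No mixture model, separation, independence of coordinates or anti-concentration is assumed. More generally, the algorithm reproduces, up to a small Wasserstein distance, the law of any projection of the data to a fixed number of dimensions. For isotropic data it also lists polynomially many vectors such that every unit normal with margin variance $\sigma^2$ lies within $\sigma/\sqrt{1-2/\pi}+\varepsilon$ of the list, and this constant is optimal. The proof expresses all moments of a subgaussian vector through one Gaussian vector and one bounded random matrix.

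## Introduction

Many clustering methods look for a direction along which the data fall into groups. The idea goes back at least to projection pursuit (Friedman and Tukey 1974). Its main obstacle is computational, since the quality of a direction is a non-convex function on a high-dimensional sphere.

Maximum margin clustering (Xu et al. 2005) scores a direction by the gap between the groups. Its solvers use either convex relaxation (Xu et al. 2005; Li et al. 2009) or local search (Zhang, Tsang, and Kwok 2007; Zhao, Wang, and Zhang 2008). Global guarantees are of two kinds. The first kind allows arbitrary data. Karnin et al. (2012) find the best hyperplane for $m$ points in time $m^{O(1/\gamma^2)}$, where $\gamma$ is the margin divided by the radius of the data. For whitened data $1/\gamma^2\ge d$, so this is exponential in the dimension. The second kind assumes a separated mixture whose components are Gaussian (Brubaker and Vempala 2008; Davis, Díaz, and Wang 2021; Anderson et al. 2024) or certifiably anti-concentrated (Bakshi et al. 2024).

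Following the margin theory of Gao and Zhou (2013), Zhang and Zhou (2018) proposed ODMC, which scores the whole margin distribution. They analyze convergence to the optimum of a minimax relaxation, and leave open whether the objective itself can be optimized. Some assumption is needed. The reduction of Briët, Regev, and Saket (2015) produces isotropic data on which it is NP-hard to tell whether the least margin variance is $0$ or nearly $1-2/\pi$, the value for Gaussian noise.

The closest earlier result under a tail assumption alone is due to Diakonikolas et al. (2025). They certify that the directional moments of any subgaussian distribution obey the Gaussian bounds up to a constant factor. Storozhenko (2026) proves a log-concave analogue. Such certificates do not optimize a margin distribution, because here the constant decides everything: a perfect clustering has fourth moment $1$, and noise has fourth moment $3$.

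This paper gives an approximation scheme for every subgaussian distribution. One polynomial-time computation approximates all one-dimensional marginals of the data (Theorem 1). It yields a $(1+\varepsilon)$-approximation for ODMC (Theorem 2). It also lists all clusterings of small margin variance, up to small error (Theorem 3). This extends to subgaussian data the phenomenon, known on the cube, that few linear functions are nearly Boolean (Friedgut, Kalai, and Naor 2002). The method applies to projections of any fixed dimension (Theorem 4). Its hypothesis on the data is essentially the feasibility of a semidefinite program, which the algorithm checks.

We build on two recent ideas. A subgaussian vector is dominated by a Gaussian in the convex order (van Handel 2025). The two can then be coupled with strongly log-concave conditional laws, as in the work of Hua, Song, and Tudose (2026) on Talagrand's convexity problem. Our contribution is to derive a moment identity from this coupling, relax it to a semidefinite program, and show that any solution of the program makes the search over directions tractable. Individual steps have relatives in covering-net algorithms (Brandão and Harrow 2015), Gaussian dimension reduction (Diakonikolas et al. 2021) and Gaussian rounding (Barak, Kelner, and Steurer 2014).

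After the preliminaries we construct the representation. We then give the algorithm and its guarantees, and close with their limits.

## Preliminaries

The data are $x_1,\dots,x_m\in\mathbb R^d$ with $d\ge2$ and mean $\bar x$. We write $\mu_w$ for the empirical law of $\langle w,x_i\rangle$, and $W_2$ for the quadratic Wasserstein distance. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The projection onto a subspace $E$ is $P_E$, and $\hat v=v/|v|$. A density matrix is a positive semidefinite matrix of trace one. Throughout, $G$ is a standard Gaussian vector and $C$ is a universal constant that may change between lines. As is customary, convex programs are treated as solved exactly.

### Margin distribution clustering

Fix $\lambda,\nu>0$ and $\theta\in[0,1)$. Eliminating the slack variables from the formulation of Zhang and Zhou (2018) gives
$$F(w,y)=\frac12|w|^2+\frac\lambda m\sum_{i=1}^m\ell\big(y_i\langle w,x_i\rangle\big),\qquad \ell(t)=\frac{(1-\theta-t)_+^2+\nu(t-1-\theta)_+^2}{(1-\theta)^2}.$$
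Let $\mathrm{OPT}$ be the minimum over $w\in\mathbb R^d$ and over $y$ in a nonempty balance set $\mathcal B=\{y\in\{\pm1\}^m:|\sum_iy_i|\le\beta\}$.

The minimax relaxation can miss the feature that distinguishes this objective. With $c=m(1-\theta)^2/(4\lambda)$, it maximizes
$$-\frac12\max_{y\in\mathcal B}\Big|\sum_i(\alpha_i^+-\alpha_i^-)y_ix_i\Big|^2-c|\alpha^+|^2-\frac c\nu|\alpha^-|^2+(1-\theta)\sum_i\alpha^+_i-(1+\theta)\sum_i\alpha_i^-$$
over $\alpha^\pm\ge0$. If $\mathcal B=\{\pm1\}^m$, the inner maximum is convex and even in each difference $\alpha_i^+-\alpha_i^-$. Replacing $(\alpha^+,\alpha^-)$ by $((\alpha^+-\alpha^-)_+,0)$ therefore never lowers the value. So in this case the relaxed value is unchanged if the penalty on large margins is deleted.

### Subgaussian vectors

A random vector $X$ is *$K$-subgaussian* if $|\mathbb EX|\le K$ and $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{K^2|w|^2/2}$ for all $w$. We use three known results.

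- **Comparison** (Talagrand 1987). There is a universal $C_0\ge1$ such that $Z=(X-\mathbb EX)/(C_0K)$ satisfies $\mathbb E\max_{t\in T}\langle t,2Z\rangle\le\mathbb E\max_{t\in T}\langle t,G\rangle$ for every finite set $T$.
- **Contraction** (Caffarelli 2000). A probability measure with a log-concave density relative to the law of $G$ is the law of $\Psi(G)$ for some $1$-Lipschitz map $\Psi$.
- **Matrix series** (see Tropp 2015). If symmetric $d\times d$ matrices satisfy $\sum_hB_h^2\preceq I$, and the $\zeta_h$ are independent standard normals, then $\mathbb E\|\sum_h\zeta_hB_h\|\le\sqrt{2\log 2d}$.

Van Handel (2025), using a tensorization argument of J. Liu, strengthened the first result to the convex order. We need
$$\mathbb E\psi(2Z)\le\mathbb E\psi(G)\quad\text{for every finite maximum }\psi(x)=\max_i(a_i+\langle t_i,x\rangle).\tag{1}$$
For completeness, here is the argument. Let $\bar a$ be the expected value of $a_i$ at the index that attains $\psi(2Z)$. Fix $\eta>0$, and apply the comparison to $N$ independent copies of $Z$ with
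$$T=\Big\{(t_{i_1},\dots,t_{i_N}):\frac1N\sum_sa_{i_s}\ge\bar a-\eta\Big\}.$$
By the law of large numbers, the left side is at least $N(\mathbb E\psi(2Z)-\bar a-o(1))$. The right side is at most $N(\mathbb E\psi(G)-\bar a+\eta)$. Letting $N\to\infty$ and then $\eta\to0$ gives (1).

## A Gaussian representation of the data

Define $H_j$ by $\sum_jH_j(t,a)s^j/j!=e^{st-s^2a/2}$.

**Lemma 1.** *Let $Z$ be centered and finitely supported, and suppose it satisfies (1). Then $Z$ can be coupled with $G$ and a random symmetric matrix $0\preceq Q\preceq I$ so that, for all $w$ and $j$,*
$$\langle w,Z\rangle^j=\mathbb E\big[H_j(\langle w,G\rangle,\,w^\top Qw)\mid Z\big].\tag{2}$$

*Proof.* Let $Z$ take the value $z_i$ with probability $p_i>0$. For a tuple of affine functions $\varphi_i$, put
$$\Phi(\varphi)=\mathbb E\log\sum_ie^{\varphi_i(G)}-\sum_ip_i\varphi_i(z_i).$$
Since $Z$ and $G$ are centered, adding one affine function to every $\varphi_i$ leaves $\Phi$ unchanged. We may thus assume $\sum_ip_i\varphi_i\equiv0$. With $\psi=\max_i\varphi_i$, inequality (1) gives
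$$\sum_ip_i\varphi_i(z_i)=\frac12\sum_ip_i\varphi_i(2z_i)\le\frac12\mathbb E\psi(G),$$
so $\Phi\ge\frac12\mathbb E\psi(G)$. This lower bound is continuous and positively homogeneous in $\varphi$, and it is positive unless all $\varphi_i$ vanish. Hence $\Phi$ has a global minimizer.

At the minimizer, the functions $\pi_i=e^{\varphi_i}/\sum_le^{\varphi_l}$ satisfy $\mathbb E\pi_i(G)=p_i$ and $\mathbb E[G\pi_i(G)]=p_iz_i$. Given $Z=z_i$, draw $G$ with density $\pi_i/p_i$ relative to the Gaussian law. Then $G$ is standard Gaussian and $\mathbb E[G\mid Z]=Z$.

Each $\pi_i$ is log-concave. Given $Z=z_i$, we may therefore write $G=\Psi(\omega_1)$, where $\Psi$ is $1$-Lipschitz and $\omega$ is a Brownian motion. The martingale $\mathbb E[\Psi(\omega_1)\mid\omega_t]$ starts at $z_i$ and has differential $J_t\,d\omega_t$, where $J_t=\mathbb E[\nabla\Psi(\omega_1)\mid\omega_t]$ has norm at most one. Put $Q=\int_0^1J_tJ_t^\top dt$. The quadratic variation is bounded, so the exponential martingale gives
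$$\mathbb E\big[e^{s\langle w,G\rangle-s^2w^\top Qw/2}\mid Z\big]=e^{s\langle w,Z\rangle}.$$
Comparing the coefficients of $s^j$ proves (2). □

Set $R=I-Q$ and $h_i(w)=H_i(\langle w,g\rangle,|w|^2)$. The generating function shows that
$$H_j(\langle w,g\rangle,w^\top Qw)=\sum_{l\le j/2}c_{jl}\,(w^\top Rw)^l\,h_{j-2l}(w),\qquad c_{jl}=\frac{j!}{2^l\,l!\,(j-2l)!}.$$

We do not know how to compute the coupling, so we relax it. Fix an even $k\ge4$, and regard the entries of a vector $g$ and of a symmetric matrix $R$ as variables. A linear functional $\mathcal L$ on polynomials of degree at most $2k$ is *admissible* if:

1. $\mathcal L(p^2)\ge0$ whenever $\deg p\le k$;
2. $\mathcal L(p)=\mathbb Ep(G)$ whenever $p$ depends only on $g$;
3. $\mathcal L(|Rp|^2)\le\mathcal L(|p|^2)$ for every vector $p$ of $d$ polynomials of degree at most $k-1$.

Such a functional defines homogeneous forms
$$f_j(w)=\sum_{l\le j/2}c_{jl}\,\mathcal L\big((w^\top Rw)^lh_{j-2l}(w)\big),\qquad1\le j\le k.$$

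Put $\tilde x_i=(x_i-\bar x)/(C_0K)$ and $\tau=8^{-k}$. We call the data *$(K,k)$-regular* if $|\bar x|\le2K$ and some admissible $\mathcal L$ satisfies
$$\Big\|f_j-\frac1m\sum_i\langle\,\cdot\,,\tilde x_i\rangle^j\Big\|_{\rm coef}\le\tau\qquad(1\le j\le k).\tag{3}$$
Here $\|\cdot\|_{\rm coef}$ is the sum of the absolute values of the coefficients, which bounds the values on the unit sphere. Finding $\mathcal L$ is a semidefinite program of size $d^{O(k)}$.

**Lemma 2.** *A sample of $m$ independent points from a $K$-subgaussian distribution is $(K,k)$-regular with probability at least $1-(kd)^{Ck}/\sqrt m$.*

*Proof.* Let $Z=(X-\mathbb EX)/(C_0K)$. By Jensen's inequality, its conditional expectation on any finite partition satisfies (1). As the partition is refined, the moments of this conditional expectation converge to those of $Z$. Apply Lemma 1 to a fine partition, and let $\mathcal L$ be the expectation over $(G,I-Q)$. It is admissible, and its forms are within $\tau/2$ of the moment forms of $Z$ in coefficient norm.

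Now expand an entry of the $j$-th moment tensor of the $\tilde x_i$. One term is an empirical moment of $Z$. Every other term contains a coordinate of the empirical mean of $Z$. By Hölder's inequality, the entry has expected error at most $k^{O(k)}/\sqrt m$. Also $\mathbb E|\bar x-\mathbb EX|\le K\sqrt{d/m}$. Sum over the entries and apply Markov's inequality. □

From now on $\mathcal L$ is any admissible functional. On polynomials of degree at most $k$, the seminorm $\|p\|_{\mathcal L}=\mathcal L(p^2)^{1/2}$ satisfies the Cauchy–Schwarz inequality. For unit $w$, the polynomial $|Rw|^2-(w^\top Rw)^2$ is a sum of squares of linear forms. Conditions 1 and 3, the latter applied to the vector $pw$, thus give $\|(w^\top Rw)p\|_{\mathcal L}\le\|p\|_{\mathcal L}$. By convexity,
$$\|\operatorname{tr}(R\rho)\,p\|_{\mathcal L}\le\|p\|_{\mathcal L}\quad\text{for every density matrix }\rho\text{ and }\deg p\le k-1.\tag{4}$$

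Choose an orthonormal basis $(e_h)$ of the linear forms in $R$, modulo those of seminorm zero. Define symmetric matrices $B_h=\mathcal L(e_hR)$, entry by entry, and put $b(\rho)=(\operatorname{tr}B_h\rho)_h$. Parseval's identity gives $\sum_h|B_hw|^2=\mathcal L(|Rw|^2)\le|w|^2$. Hence
$$\sum_hB_h^2\preceq I,\qquad|b(\rho)|=\|\operatorname{tr}(R\rho)\|_{\mathcal L}\quad\text{for symmetric }\rho.\tag{5}$$
In particular, $|b(\rho)|\le1$ for density matrices. The next lemma says that $b(ww^\top)$ and a few coordinates of $w$ nearly determine all the values $f_j(w)$.

**Lemma 3.** *For unit $w$ we have $|f_j(w)|\le(4j)^{j/2}$. Given a density matrix $\rho_0$ and $\delta>0$, one can compute a subspace $E_0$ of dimension at most $k^2/\delta^2$ such that, for all unit $w,w'$ and all $j\le k$,*
$$|f_j(w)-f_j(w')|\le A_k\Big(|b(ww^\top-\rho_0)|+|b(w'w'^\top-\rho_0)|+|P_{E_0}(w-w')|+2\delta\Big),$$
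*where $A_k=k(4k)^{k/2}$.*

*Proof.* Write $a_w=w^\top Rw$ and $a_0=\operatorname{tr}(R\rho_0)$. By (4), their powers have seminorm at most one. Condition 2 gives $\|h_i(w)\|_{\mathcal L}=\sqrt{i!}$. Since $c_{jl}\le\binom j{2l}j^l$,
$$\sum_lc_{jl}\sqrt{(j-2l)!}\le(4j)^{j/2}.\tag{6}$$
This proves the first claim.

Telescoping with (4) and (5) gives $\|a_w^l-a_0^l\|_{\mathcal L}\le l\,|b(ww^\top-\rho_0)|$. Replacing $a_w$ by $a_0$ therefore changes $f_j(w)$ by at most $A_k|b(ww^\top-\rho_0)|$. The same holds for $w'$.

Next write $h_i(w)=\langle\mathbf H_i(g),w^{\otimes i}\rangle$. The Hermite tensor $\mathbf H_i$ satisfies $\mathbb E\langle\mathbf H_i(G),T\rangle^2=i!\,\|T\|_F^2$ for symmetric $T$. Put $T_{il}=\mathcal L(a_0^l\mathbf H_i)/\sqrt{i!}$. Then
$$\|T_{il}\|_F^2=\mathcal L\big(a_0^l\langle\mathbf H_i,T_{il}\rangle\big)/\sqrt{i!}\le\|T_{il}\|_F,$$
so $\|T_{il}\|_F\le1$.

For $i\ge1$, view $T_{il}$ as a linear map from $\mathbb R^d$ to $(\mathbb R^d)^{\otimes(i-1)}$. At most $1/\delta^2$ of its singular values exceed $\delta$. Let $E_0$ be spanned by the corresponding singular vectors in $\mathbb R^d$, over all pairs with $i+2l\le k$. By symmetry and telescoping,
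$$|\langle T_{il},w^{\otimes i}-w'^{\otimes i}\rangle|\le i\,|T_{il}(w-w')|\le k\big(|P_{E_0}(w-w')|+2\delta\big).$$
Summing with (6) completes the proof. □

## Optimization

We first enumerate the possible values of $b(ww^\top)$. For each value, we then find vectors that nearly attain it and have prescribed coordinates in $E_0$. Fix $\delta\in(0,1/10)$.

### A random net

The range of $b$ may have dimension of order $d^2$, but by (5) its Gaussian width is only $O(\sqrt{\log d})$. Random guessing is therefore enough.

**Lemma 4.** *In time $d^{O(1/\delta^4)}$ one can generate density matrices such that, with probability at least $0.99$, every unit $w$ has $|b(ww^\top-\rho_0)|\le3\delta$ for one of the generated matrices $\rho_0$.*

*Proof.* Put $s^2=\delta^4/(32\log2d)$. In one trial, draw a standard Gaussian vector $\zeta$, and let $\rho_0$ minimize $|b(\rho)-s\zeta|$ over density matrices.

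Fix a unit $w$ and set $b^*=b(ww^\top)$. Suppose first that $s\zeta=b^*+s\zeta'$, with $\zeta'$ standard Gaussian. The optimality condition for projection onto a convex set gives
$$|b(\rho_0)-b^*|^2\le s\langle\zeta',b(\rho_0)-b^*\rangle\le2s\Big\|\sum_h\zeta_h'B_h\Big\|.$$
By the matrix series bound and Markov's inequality, this is at most $\delta^2$ with probability at least $1/2$.

The likelihood ratio of the shifted law to the true law has second moment $e^{|b^*|^2/s^2}\le e^{1/s^2}$. By Cauchy–Schwarz, a true trial achieves $|b(\rho_0)-b^*|\le\delta$ with probability at least $\frac14(2d)^{-32/\delta^4}$.

Run $\lceil4(2d)^{32/\delta^4}(d\log(3/\delta)+5)\rceil$ trials. Take a union bound over a $\delta$-net of the sphere of size at most $(3/\delta)^d$. The claim for every $w$ follows because (5) gives $|b(ww^\top-w'w'^\top)|\le2|w-w'|$. □

### Gaussian rounding

**Lemma 5.** *Given $\rho_0$ and a subspace $E_0$, one can compute a list of Gaussian laws by solving $\exp(\mathrm{poly}(\dim E_0,1/\delta))$ convex programs, with the following property. For every unit $w$ with $|b(ww^\top-\rho_0)|\le3\delta$, some listed law $v\sim N(u,\Sigma)$ satisfies $\mathbb E|v|^2=1$ and*
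$$\mathbb E|b(\hat v\hat v^\top-\rho_0)|\le9\delta,\qquad\mathbb E|P_{E_0}(\hat v-w)|\le5\delta,$$
$$\mathbb E|v-\hat v|^2\le8\delta^2,\qquad|w-u|^2\le\operatorname{tr}\Sigma+8\delta.$$

*Proof.* We search recursively, starting from $E=E_0$. Write $P=P_E$ and $P^\perp=I-P$. For each $z$ in a $\delta$-net of the unit ball of $E$, solve the convex program
$$\begin{aligned}\min_{u,\rho}\ &\|S\|_F,\quad\text{where }S=P^\perp\rho P^\perp,\\ \text{s.t. }&\rho\succeq uu^\top,\quad\operatorname{tr}\rho=1,\quad|b(\rho-\rho_0)|\le3\delta,\\&\operatorname{tr}(P\rho)-2\langle z,u\rangle+|z|^2\le\delta^2.\end{aligned}$$
Discard infeasible programs. If $\|S\|_F\le\delta^2$, output $N(u,\Sigma)$ with $\Sigma=\rho-uu^\top$. Otherwise let $E'$ be spanned by the eigenvectors of $S$ with eigenvalue at least $\delta^4/2$, and recurse on $E\oplus E'$. Allow at most $2/\delta^4$ enlargements on each branch. Since $\dim E'\le2/\delta^4$, the number of programs is as claimed.

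Fix $w$, and follow a branch on which $|Pw-z|\le\delta$ at every step. Then $(w,ww^\top)$ is always feasible, so optimality gives $w^\top Sw\ge\|S\|_F^2$. At each enlargement,
$$\delta^4<w^\top Sw\le|P_{E'}w|^2+\delta^4/2.$$
Thus $|P_Ew|^2$ grows by more than $\delta^4/2$, and the branch produces an output within the allowed depth.

For this output, the last constraint reads $\mathbb E|Pv-z|^2\le\delta^2$. It implies $|Pu-z|\le\delta$ and $\|P\Sigma P\|\le\delta^2$. The bound on $S$ implies $|P^\perp u|\le\delta$ and $\|P^\perp\Sigma P^\perp\|\le\delta^2$. Since $\Sigma\succeq0$, we obtain $\|\Sigma\|\le2\delta^2$. By (5),
$$\sum_h\operatorname{Var}(v^\top B_hv)=\sum_h\big(2\operatorname{tr}(B_h\Sigma B_h\Sigma)+4u^\top B_h\Sigma B_hu\big)\le\|\Sigma\|\big(2\operatorname{tr}\Sigma+4|u|^2\big)\le8\delta^2.$$
The same calculation with the single matrix $I$ gives $\mathbb E(|v|^2-1)^2\le8\delta^2$.

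Both $|v-\hat v|$ and $|b(vv^\top-\hat v\hat v^\top)|$ are at most $\big||v|^2-1\big|$. The first three claims now follow from the triangle inequality, since $\sqrt8<3$ and $E_0\subseteq E$. For the last claim,
$$|w-u|^2=\operatorname{tr}\Sigma-2\langle w-u,u\rangle,\qquad|\langle w-u,u\rangle|\le|P(w-u)|+2|P^\perp u|\le4\delta.\qquad\square$$

Algorithm 1 collects the steps.

> **Algorithm 1** Enumerating margin distributions
>
> **Input:** the data, $K$, and an even $k\ge4$.
>
> 1. Check $|\bar x|\le2K$ and find an admissible $\mathcal L$ satisfying (3). Reject if either fails.
> 2. Compute the matrices $B_h$, and set $\delta=\tau/(20kA_k)$.
> 3. Generate the matrices $\rho_0$ of Lemma 4.
> 4. For each $\rho_0$, compute $E_0$ by Lemma 3, add $\bar x$ to its span, and run the search of Lemma 5.
>
> **Output:** all Gaussian laws found.

### From moments to distributions

The following smoothing argument is standard.

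**Lemma 6.** *Let $U,V$ be random vectors in $\mathbb R^q$, and let $k\ge4$ be even. Suppose that along every unit direction their moments of order $j<k$ differ by at most $4^{-k}$, and their moments of order $j\in\{4,k\}$ are at most $(6j)^{j/2}$. Then $W_2(U,V)\le C_q/\sqrt k$, where $C_q$ depends only on $q$.*

*Proof.* At frequencies $|\xi|\le\sqrt k/20$, Taylor's theorem bounds the difference of the characteristic functions by
$$4^{-k}e^{|\xi|}+2(6k)^{k/2}|\xi|^k/k!\le3\cdot2^{-k}.$$
Let $Y$ have independent coordinates with density proportional to $(\sin(ct)/t)^6$, where $c=1/(6\sqrt q)$. It has a finite fourth moment, and its characteristic function vanishes outside the unit ball. Add an independent copy of $20Y/\sqrt k$ to each of $U$ and $V$. This moves each law by at most $C_q/\sqrt k$.

By Fourier inversion, the resulting densities differ everywhere by at most $C_qk^{q/2}2^{-k}$. Each has mass at most $C_q/k^2$ outside the ball of radius $\sqrt k$. Their total variation distance is therefore at most $C_q/k^2$. A maximal coupling, Cauchy–Schwarz and the fourth moment bounds show that their squared $W_2$ distance is at most $C_q/k$. □

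**Theorem 1.** *On $(K,k)$-regular data, Algorithm 1 runs in time $\mathrm{poly}(m)\,d^{k^{O(k)}}$ and returns at most $d^{k^{O(k)}}$ Gaussian laws. With probability at least $0.99$, for every unit $w$ one of these laws, $v\sim N(u,\Sigma)$, satisfies*
$$\mathbb E\,W_2^2(\mu_{\hat v},\mu_w)\le\frac{CK^2}k,\qquad\mathbb E|v-\hat v|^2\le\frac1k,\qquad|w-u|^2\le\operatorname{tr}\Sigma+\frac1k.$$

*Proof.* The bounds on time and size follow from $1/\delta=k^{O(k)}$. Assume the event of Lemma 4. Given $w$, take the corresponding $\rho_0$ and the law supplied by Lemma 5. The last two inequalities are immediate.

Lemma 3 gives $\mathbb E\max_j|f_j(\hat v)-f_j(w)|\le19A_k\delta$. The maximum is therefore at most $\tau$ with probability at least $1-1/k$. On this event, (3) shows that the first $k$ empirical moments of $\langle\hat v,\tilde x_i\rangle$ and $\langle w,\tilde x_i\rangle$ differ by at most $3\tau$. By Lemma 3 they are bounded by $(4j)^{j/2}+\tau$. Lemma 6 puts the two laws within $C/\sqrt k$ of each other. Off this event their distance is at most $C$, by the second moment bound.

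It remains to rescale by $C_0K$ and restore the means. Since $\bar x\in E_0$,
$$\mathbb E\langle\hat v-w,\bar x\rangle^2\le4K^2\,\mathbb E|P_{E_0}(\hat v-w)|^2\le40K^2\delta\le K^2/k.\qquad\square$$

### Recovering the cluster assignment

Draw ten vectors $v$ from each listed law. Try every $w=r\hat v$, where $r$ is a multiple of $\sqrt{\lambda/k}$ in $[0,\sqrt{2\lambda}]$. For a given $w$, the best $y\in\mathcal B$ is found by sorting the numbers $\ell(\langle w,x_i\rangle)-\ell(-\langle w,x_i\rangle)$. Return the best pair.

The function $\sqrt\ell$ is Lipschitz with constant $\Lambda=\max(1,\sqrt\nu)/(1-\theta)$. Put $\kappa=K\Lambda\sqrt\lambda$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, and let $k\ge C(1+\kappa)^4/\varepsilon^2$ be even. On $(K,k)$-regular data, with probability at least $0.98$, the returned pair satisfies*
$$F(w,y)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*In particular, for fixed $\kappa$ and $\varepsilon$, this is achieved in polynomial time, with probability at least $0.97$, on $m\ge(kd)^{Ck}$ samples from any $K$-subgaussian distribution.*

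*Proof.* Let $(r^*w^*,y^*)$ be optimal, with $|w^*|=1$ and $r^*\ge0$. Since $F(0,y)=\lambda$, we have $r^*\le\sqrt{2\,\mathrm{OPT}}\le\sqrt{2\lambda}$. By regularity and Lemma 3, the projection of the data onto any unit vector has root mean square at most $CK$.

By Theorem 1 and Markov's inequality, with probability at least $0.98$ some draw has $W_2(\mu_{\hat v},\mu_{w^*})\le CK/\sqrt k$. Let $r$ be the largest radius tried that is at most $r^*$. Then
$$W_2(\mu_{r\hat v},\mu_{r^*w^*})\le CK\sqrt{\lambda/k}.$$
An optimal coupling of two empirical laws on $m$ points is given by a permutation. Apply this permutation to $y^*$ to obtain $y\in\mathcal B$. The quantity $\sqrt F$ is the Euclidean norm of the vector with entries $|w|/\sqrt2$ and $\sqrt{\lambda\ell(y_i\langle w,x_i\rangle)/m}$. Hence
$$\sqrt{F(r\hat v,y)}\le\sqrt{\mathrm{OPT}}+C\kappa\sqrt{\lambda/k}.$$

Finally, $\ell(0)=1$ and the Lipschitz bound give
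$$\sqrt\lambda\le\sqrt{\mathrm{OPT}}+C\kappa r^*\le C(1+\kappa)\sqrt{\mathrm{OPT}}.$$
The choice of $k$ proves the first claim, and Lemma 2 gives the second. □

Several clusterings may be equally good, and the one of interest need not be the optimum. When the margin variance is small, the means $u$ of the listed laws approximate all of them.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, and let $k\ge C(1+K)^2/\varepsilon^2$ be even. Suppose the data are $(K,k)$-regular, and $M=\frac1m\sum_ix_ix_i^\top$ satisfies $\|M-I\|\le1/k$. With probability at least $0.99$ the following holds. For every unit $w$ and every labeling $y$ whose margins $y_i\langle w,x_i\rangle$ have mean $\gamma>0$ and variance $\sigma^2$, some listed mean $u$ satisfies*
$$|w-u|\le\frac{\sigma}{\sqrt{1-2/\pi}}+\varepsilon,$$
*and $\operatorname{sign}\langle u,x_i\rangle\ne y_i$ for at most a fraction $(3\sigma+2\varepsilon)^2/\gamma^2$ of the points.*

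*Proof.* Take the law that Theorem 1 assigns to $w$. For each $i$, the variable $\langle v,x_i\rangle$ is Gaussian with variance $x_i^\top\Sigma x_i$. The mean squared distance from a Gaussian variable to any two-point set is at least $1-2/\pi$ times its variance (Max 1960). Therefore
$$\sqrt{(1-2/\pi)\operatorname{tr}(\Sigma M)}\le\Big(\mathbb E\,\frac1m\sum_i\operatorname{dist}\big(\langle v,x_i\rangle,\{\pm\gamma\}\big)^2\Big)^{1/2}\le\sigma+\frac{C(1+K)}{\sqrt k}.$$
The last step passes from $\mu_v$ to $\mu_{\hat v}$ and then to $\mu_w$, using the first two bounds of Theorem 1. Since $\operatorname{tr}\Sigma\le1$, the third bound gives $|w-u|^2\le\operatorname{tr}(\Sigma M)+2/k$. This proves the distance estimate.

The numbers $y_i\langle u,x_i\rangle-\gamma$ have root mean square at most $\sigma+\|M\|^{1/2}|w-u|\le3\sigma+2\varepsilon$. At a mislabeled point this number is at most $-\gamma$, which proves the second claim. □

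The condition on $M$ holds with high probability for $m\ge(kd)^{Ck}$ samples when $\mathbb EXX^\top=I$.

The constant $1/\sqrt{1-2/\pi}$ cannot be lowered. On a large Gaussian sample, every unit $w$ has margin variance close to $1-2/\pi$ under its own sign labeling. Covering the sphere by balls of any fixed radius below one takes $e^{\Omega(d)}$ balls.

Theorem 3 also applies to semi-supervised learning, which Zhang and Zhou (2018) name as future work. For fixed $K$ and $\varepsilon$, the labels of $O(\log d)$ random points suffice, by Hoeffding's inequality, to select a listed hyperplane whose error is within $\varepsilon$ of the best listed one. This order is necessary, since the cube $\{\pm1\}^d$ has $d$ mutually orthogonal clusterings of zero margin variance.

### More than two clusters

Criteria for several clusters depend on a projection to several dimensions. For $W\in\mathbb R^{d\times q}$, let $\mu_W$ be the empirical law of $W^\top x_i$.

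**Theorem 4.** *Fix $q$ and $\varepsilon$. From a sufficiently large polynomial number of samples of any $K$-subgaussian distribution, one can compute in polynomial time a list of matrices with the following property. For each $W$ with $\|W\|_F=1$, possibly depending on the data, with probability at least $0.9$ some listed $V$ satisfies*
$$W_2(\mu_V,\mu_W)\le\varepsilon K,\qquad\|V^\top V-W^\top W\|\le\varepsilon.$$

*Proof.* Take $k$ large in terms of $q$ and $\varepsilon$. Let $\mathcal N$ be a $1/(2k)$-net of the unit sphere of $\mathbb R^q$. On the unit ball, the gradient of a form of degree $j$ is bounded by $j$ times its supremum norm (Kellogg 1928). For $j\le k$, that norm is thus at most twice the largest absolute value on $\mathcal N$.

Regard $W$ as a unit vector in $\mathbb R^{dq}$. For $e\in\mathcal N$, the vector $X\otimes e$ is $K$-subgaussian, and $\langle W,X\otimes e\rangle=\langle e,W^\top X\rangle$. Solve (3) for each data set $(x_i\otimes e)_i$. By Lemma 2, all these data sets are regular with probability at least $0.99$. For each $e$, also include the admissible functional in which $g$ is Gaussian and $R$ is the constant matrix $I\otimes ee^\top$. It has $f_2(W)=|We|^2$.

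Concatenate the matrices $B_h$ of these $L=2|\mathcal N|$ functionals, scaled by $L^{-1/2}$. Then $\sum_hB_h^2\preceq I$, which is all that Lemmas 4 and 5 use. Let $E_0$ be the sum of $\bar x\otimes\mathbb R^q$ and the subspaces from Lemma 3, and divide $\delta$ by $\sqrt L$.

As in Theorem 1, a normalized draw $V$ from the appropriate law matches $W$ within $\tau$ on all the forms, with probability at least $1-1/k$. By the first paragraph, the empirical moments of $V^\top\tilde x_i$ and $W^\top\tilde x_i$ differ by at most $6\tau\le4^{-k}$ in every direction. They are bounded by $2((4j)^{j/2}+\tau)$, which is at most $(6j)^{j/2}$ for $j\ge4$. Likewise $\|V^\top V-W^\top W\|\le2\tau$. Apply Lemma 6 and restore the means, which differ by at most $10K\delta$ in expectation. □

## Limits of the guarantees

The following remarks explain the assumptions and are not used in the proofs.

**Isotropy alone is insufficient.** Take $\theta=0$, $\nu=1$ and unrestricted labels. On the instances of Briët, Regev, and Saket (2015), it is NP-hard to distinguish $\mathrm{OPT}\le1/2$ from $\mathrm{OPT}\ge\lambda(1-2/\pi-\varepsilon)$.

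**Heavier tails allow too many clusterings.** Let $X$ consist of the normalized Hermite polynomials of degrees $1,\dots,D$ in $n$ Gaussian variables. It is isotropic, and each directional moment has a dimension-free bound. For each unit $a\in\mathbb R^n$, the Hermite truncation of $\operatorname{sign}\langle a,G\rangle$ gives a direction whose margin variance tends to zero as $D$ grows. There are $e^{\Omega(n)}$ well-separated directions of this kind in dimension $d=O(n^D)$, so the conclusion of Theorem 3 fails.

**The exponent must grow with the accuracy.** For statistical query algorithms, this follows from the Gaussian mixtures of Diakonikolas, Kane, and Stewart (2017). Our dependence may be far from optimal. Accuracy $\varepsilon K$ in Theorem 1 takes $(d/\varepsilon)^{O(1/\varepsilon^2)}$ samples, but the exponent of the running time is exponential in a power of $1/\varepsilon$. The algorithm is not practical as it stands.

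## Conclusions

Margin distribution clustering is hard on arbitrary data, but it has a polynomial-time approximation scheme on every subgaussian distribution. The reason is that the law of a projection is nearly determined by a quadratic feature with a polynomial-size net, together with a bounded number of linear coordinates. The same structure lists all clusterings of small margin variance and handles projections of any fixed dimension. Two questions remain open: whether the running time can be reduced to $d^{\mathrm{poly}(1/\varepsilon)}$, and whether a similar theorem holds for log-concave data.
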